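\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Relax}{\textsc{Relax}}
\newcommand{\Merge}{\textsc{Join}}

\title{A Simple Construction of Distance Sensitivity Oracles on the PRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance sensitivity oracle (DSO) reports the distance between two given vertices after one given edge has been deleted. For directed graphs with $n$ vertices, $m$ edges and polynomially bounded non-negative integer weights, Manoharan and Ramachandran gave a randomized PRAM algorithm that builds a DSO of size $\Ot(n^2)$ and query time $O(1)$ in $\Ot(mn)$ work and $n^{1/2+o(1)}$ parallel time. Their proof rests on the sequential oracle of Bernstein and Karger.

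We give a short proof that does not use that oracle. All queries reduce to range minima in a single $n\times n$ matrix, and each row of this matrix is the output of one ordinary shortest path computation. A second, randomized way to fill the matrix gives $\Ot(mn+(n/h)^3)$ work and $\Ot(h)$ time for any $1\le h\le n$. This implies the other two DSO theorems of Manoharan and Ramachandran, and it attains the $\Ot(mn)$ work and $\Ot(n^{1/3})$ time that they left open.
\end{abstract}

\section{Introduction}

When a link of a network $G=(V,E)$ goes down, we would like to know the new distances without recomputing them. Write $d(x,y,e)$ for the distance from $x$ to $y$ once edge $e$ is deleted, and let $n=|V|$ and $m=|E|$. A distance sensitivity oracle (DSO) stores these values in a compact form from which any one of them can be retrieved quickly.

Manoharan and Ramachandran~\cite{MR25} initiated the study of DSOs on the PRAM. Their main theorem builds an oracle of size $\Ot(n^2)$ with constant query time in $\Ot(mn)$ work and $n^{1/2+o(1)}$ parallel time. The proof parallelizes each stage of the oracle of Bernstein and Karger~\cite{BK09} and inherits its correctness from that paper. The stages are as follows. Random priorities select centers, which cut every shortest path into intervals. Excluded shortest path computations handle the failures close to each center. A binary search over their results finds a bottleneck in every interval. Finally, shortest paths in auxiliary graphs give the distances that avoid the bottlenecks.

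In this paper we prove the same theorem without priorities, centers, excluded shortest paths or bottlenecks. An optimal route around a failed edge leaves the shortest path at some vertex $a$, takes a detour, and returns at some vertex $b$. So if we knew the weight of the best detour for every pair $(a,b)$, a query would be a two-dimensional range minimum. We do not compute these weights. It is enough to have, for each pair, \emph{any} number between $\max_e d(a,b,e)$ and the weight of the best detour. Our main observation is that, for a fixed $a$, such numbers are the distances from $a$ in a sparse graph that can be written down directly from the shortest path tree of $a$.

\subsection{Preliminaries}
\label{sec:prelim}

\paragraph{The PRAM model.}
We use the CREW PRAM, with unit-cost arithmetic on path weights, and measure work and parallel time. The notation $\Ot$ omits factors polylogarithmic in $n$, and w.h.p.\ means with probability $1-n^{-c}$ for any desired constant $c$.

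\paragraph{Graphs.}
The input $G$ is a simple directed graph with no isolated vertices, so $n\le 2m$, and with non-negative integer weights $w$. Distances in $G$ are written $d(x,y)$. Paths are simple and may consist of one vertex, and $Q[a,b]$ is the part of a path $Q$ from $a$ to $b$. We may assume that the weights of $G$ are positive: replace each $w(e)$ by $nw(e)+1$, then divide each answer by $n$ and round down. This is correct because a path has fewer than $n$ edges.

\begin{definition}
A \emph{DSO} for $G$ is a data structure that, given $x,y\in V$ and $e\in E$, returns the distance $d(x,y,e)\in[0,\infty]$ from $x$ to $y$ in $G-e$. Its size is measured in words.
\end{definition}

\paragraph{Subroutines.}
We use three published tools, none of which concerns failures.
\begin{itemize}
\item \emph{SSSP}~\cite{CF23}. With polynomially bounded non-negative integer weights, the distances from one source in a directed graph can be computed w.h.p.\ in $\Ot(m+n)$ work and $n^{1/2+o(1)}$ time. This is used only for Theorem~\ref{thm:main}.
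\item \emph{APSP}~\cite[Theorem~1]{KS21}. For any $1\le h\le n$, all distances in a real-weighted directed graph can be computed in $\Ot(mn+(n/h)^3)$ work and $\Ot(h)$ time. This is used only for Theorem~\ref{thm:fast}.
\item \emph{Trees}~\cite{JaJa92}. In a rooted tree on at most $n$ vertices, Euler tours and pointer jumping give the depth, the preorder and postorder numbers, and all $2^i$-th ancestors of every vertex in $\Ot(n)$ work and $\Ot(1)$ time. One processor can then test ancestry in $O(1)$ time, and find a lowest common ancestor (LCA) or the ancestor at a given depth in $O(\log n)$ time.
\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:results} states the results. Section~\ref{sec:frame} reduces the DSO problem to computing one matrix, and Section~\ref{sec:efficient} computes that matrix, which completes the proof of the main theorem. Section~\ref{sec:fast}, which the main theorem does not need, gives the work-time tradeoff.

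\subsection{Prior Work}
Demetrescu, Thorup, Chowdhury and Ramachandran~\cite{DTCR08} gave a DSO of size $O(n^2\log n)$ with constant query time. Bernstein and Karger~\cite{BK09} lowered the sequential preprocessing time to $\Ot(mn)$ with size $\Ot(n^2)$. Ren~\cite{Ren22} gave simple oracles for small weights that use the Bernstein--Karger structure as a component, and all three PRAM constructions in~\cite{MR25} use it as well. Recently, Harada and Izumi~\cite{HI26} simplified multiple source replacement paths in unweighted digraphs by running SSSP on one auxiliary graph per source. Their graph has a vertex for each pair of a target and a failed edge, so it can have quadratic size.

Several of our ingredients are borrowed. Minimizing over the two ends of a detour is standard for a single pair of vertices (see, e.g.,~\cite{RZ12}). Power-of-two offsets along shortest paths appear in~\cite{DTCR08}, and covering a range by two overlapping blocks is the sparse table method~\cite{BF00}. The slack in Definition~\ref{def:matrix} comes from the insight of~\cite{BK09} that the worst single failure in an interval can stand in for the failure of the whole interval. The graph $G_a$ in Section~\ref{sec:efficient} is a one-sided variant of the recurrence of Suurballe and Tarjan~\cite{ST84} for shortest pairs of disjoint paths. Section~\ref{sec:fast} adapts the hierarchy of sampled vertices from~\cite{KS21}, which builds on~\cite{UY91,Ber16}, and it raises a hop bound geometrically as in~\cite{Ren22,MR25}.

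\section{Summary of DSO Results}
\label{sec:results}

Table~\ref{tab:results} lists the bounds. Our main contribution is a new proof of the following result, which is Theorem~1 of~\cite{MR25}.

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
For a directed graph with polynomially bounded non-negative integer weights, a DSO of size $\Ot(n^2)$ with $O(1)$ work per query can be built w.h.p.\ in $\Ot(mn)$ work and $n^{1/2+o(1)}$ parallel time.
\end{restatable}

The proof is a deterministic reduction to two rounds of $n$ independent SSSP computations. Randomness and the bound on the weights enter only through the SSSP subroutine, which is the one used in~\cite{MR25}. With Dijkstra's algorithm in its place, the same proof gives the sequential $\Ot(mn)$ bound of~\cite{BK09} for edge failures.

\begin{restatable}{theorem}{thmfast}
\label{thm:fast}
For a directed graph with non-negative integer weights and any $1\le h\le n$, a DSO of size $\Ot(n^2)$ with $O(1)$ work per query can be built w.h.p.\ in $\Ot(mn+(n/h)^3)$ work and $\Ot(h)$ parallel time.
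\end{restatable}

The case $h=1$ is Theorem~2 of~\cite{MR25}, and their Theorem~3 follows from $(n/h)^3\le n^3/h$. The case $h=n^{1/3}$ answers their main open problem.

\begin{table}[ht]
\centering
\caption{Preprocessing costs for oracles of size $\Ot(n^2)$ with $O(1)$ work per query.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Work} & \textbf{Parallel time}\\ \hline
\textsc{DSO-A}~\cite{MR25}, reproved as Theorem~\ref{thm:main} & $\Ot(mn)$ & $n^{1/2+o(1)}$\\ \hline
\textsc{DSO-B}~\cite{MR25} & $\Ot(n^3)$ & $\Ot(1)$\\ \hline
\textsc{DSO-C}~\cite{MR25} & $\Ot(mnh+n^3/h)$ & $\Ot(h)$\\ \hline
Theorem~\ref{thm:fast} & $\Ot(mn+n^3/h^3)$ & $\Ot(h)$\\ \hline
\end{tabular}
\end{table}

\section{Framework: An Oracle from One Matrix}
\label{sec:frame}

Suppose that all distances $d(x,y)$ are known. We first break ties in the usual way. For $y\ne x$ reachable from $x$, call $c$ a \emph{candidate} for $(x,y)$ if $(c,y)\in E$ and $d(x,c)+w(c,y)=d(x,y)$. Make the lowest-numbered candidate the parent of $y$. Since weights are positive, this defines a shortest path tree $T_x$ rooted at $x$. Let $P_{xy}$ be its path to $y$.

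\begin{lemma}
\label{lem:subpath}
Every subpath $P_{xy}[a,b]$ equals $P_{ab}$.
\end{lemma}
\begin{proof}
Assume $a\ne b$, and let $c$ be the parent of $b$ in $T_x$. Since $P_{xy}[a,b]$ is a shortest path, $c$ is a candidate for $(a,b)$. Every candidate $c'$ for $(a,b)$ is also one for $(x,b)$, because $d(x,c')+w(c',b)\le d(x,a)+d(a,b)=d(x,b)$. So $c$ is also the parent of $b$ in $T_a$. Now apply induction to $P_{xy}[a,c]$.
\end{proof}

It follows that the paths $P_{xy}$ with a fixed end $y$ form a tree $T'_y$ rooted at $y$, in which the parent of $x$ is the second vertex of $P_{xy}$. Building all the trees $T_x$ and then all the trees $T'_y$, each with the data of Section~\ref{sec:prelim}, takes $\Ot(mn)$ work and $\Ot(1)$ time.

\begin{definition}
\label{def:matrix}
A \emph{detour} from $a$ to $b$ is an $a$-$b$ path that shares no edge with $P_{ab}$. A number $\lambda\in[0,\infty]$ is \emph{safe} for $(a,b)$ if $\lambda\ge d(a,b,e)$ for every $e\in E$. A matrix $D$ is a \emph{detour matrix} if, for all $a,b\in V$,
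\begin{enumerate}[label=\textup{(D\arabic*)},leftmargin=3.5em]
\item $D(a,b)$ is safe for $(a,b)$, and
\item $D(a,b)\le w(Q)$ for every detour $Q$ from $a$ to $b$.
\end{enumerate}
\end{definition}

Note that the one-vertex path is a detour from $a$ to $a$, and that a safe number is at least $d(a,b)$. Given a detour matrix, put $F(a,b)=D(a,b)-d(a,b)$ whenever $d(a,b)<\infty$.

\begin{lemma}
\label{lem:formula}
If $e=(u,v)$ lies on $P_{xy}$, then
\[
d(x,y,e)=d(x,y)+\min\{F(a,b): a\in P_{xu},\ b\in P_{vy}\}.
\]
\end{lemma}
\begin{proof}
For such $a$ and $b$ we have $d(x,y)+F(a,b)=d(x,a)+D(a,b)+d(b,y)$. This is at least $d(x,y,e)$, by (D1) and because $P_{xa}$ and $P_{by}$ avoid $e$.

Conversely, let $R$ be any $x$-$y$ path that avoids $e$. Let $b$ be its first vertex on $P_{vy}$, and let $a$ be the last vertex of $R[x,b]$ on $P_{xu}$. Then $R[a,b]$ has no inner vertex on $P_{xy}$. Nor is it a single edge of $P_{xy}$, since that edge would be $e$. So $R[a,b]$ is a detour, and (D2) gives $w(R)\ge d(x,a)+D(a,b)+d(b,y)$.
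\end{proof}

\begin{lemma}
\label{lem:oracle}
Given the distances, the trees and a detour matrix, a DSO of size $O(n^2\log^2 n)$ with $O(1)$ work per query can be built in $\Ot(n^2)$ work and $\Ot(1)$ time.
\end{lemma}
\begin{proof}
\emph{Preprocessing.} Write $P_{xy}=(p_0,\dots,p_k)$. The vertex $2^i$ steps before or after a given vertex of this path is a stored ancestor in $T_x$ or in $T'_y$. For all $i,j\ge0$ with $2^i+2^j\le k+1$, store the minimum $F_{i,j}(x,y)$ of $F(a,b)$ over the first $2^i$ vertices $a$ and the last $2^j$ vertices $b$ of $P_{xy}$. We have $F_{0,0}=F$, and by Lemma~\ref{lem:subpath},
\begin{align*}
F_{i+1,j}(x,y)&=\min\{F_{i,j}(x,y),\ F_{i,j}(p_{2^i},y)\},\\
F_{i,j+1}(x,y)&=\min\{F_{i,j}(x,y),\ F_{i,j}(x,p_{k-2^j})\}.
\end{align*}
So all entries can be filled in $O(\log n)$ rounds, in order of $i+j$. We also tabulate $\lfloor\log_2 r\rfloor$ for $1\le r\le n$.

\emph{Query.} The edge $e=(u,v)$ lies on $P_{xy}$ exactly when, in $T_x$, $u$ is the parent of $v$ and $y$ is in the subtree of $v$. If this test fails, return $d(x,y)$. Otherwise $e=(p_{r-1},p_r)$, where $r$ and $k$ are the depths of $v$ and $y$ in $T_x$. Let $i=\lfloor\log_2 r\rfloor$ and $j=\lfloor\log_2(k-r+1)\rfloor$, and return
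\[
d(x,y)+\min\bigl\{F_{i,j}(x',y'):\ x'\in\{x,\,p_{r-2^i}\},\ y'\in\{p_{r-1+2^j},\,y\}\bigr\}.
\]
The two runs of $2^i$ vertices that start at the choices of $x'$ have union $P_{xu}$. The two runs of $2^j$ vertices that end at the choices of $y'$ have union $P_{vy}$. Hence the answer is correct by Lemma~\ref{lem:formula}.
\end{proof}

\section{Work-Efficient PRAM DSO}
\label{sec:efficient}

It remains to compute a detour matrix, and we treat each row $a$ separately. For vertices $b,c$ of $T_a$, the \emph{branch} $B_a(b,c)$ is the path in $T_a$ from the LCA of $b$ and $c$ down to $c$, including both ends. It shares no edge with $P_{ab}$.

\begin{lemma}
\label{lem:branch}
Let $b$ and $c$ be vertices of $T_a$.
\begin{enumerate}[label=\Alph*.]
\item Let $z\in B_a(b,c)$ and let $\lambda$ be safe for $(a,z)$. Let $\mu\ge d(c,b)$ satisfy $\mu\ge d(c,b,e)$ for all $e\in P_{ab}$. Then $\lambda+d(z,c)+\mu$ is safe for $(a,b)$.
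\item Every $a$-$c$ path $R$ that shares no edge with $P_{ab}$ has a vertex $z\in B_a(b,c)$ such that $R[a,z]$ is a detour.
\end{enumerate}
\end{lemma}
\begin{proof}
A. If $e\notin P_{ab}$, then $d(a,b,e)=d(a,b)\le d(a,z)+d(z,c)+d(c,b)$. If $e\in P_{ab}$, then the branch avoids $e$, so $d(a,b,e)\le d(a,z,e)+d(z,c)+d(c,b,e)$. Both bounds are at most $\lambda+d(z,c)+\mu$.

B. Let $z$ be the first vertex of $R$ on the branch, which exists because $c$ is on it. Each edge of $P_{az}$ lies on $P_{ab}$ or on the branch, and $R[a,z]$ uses no edge of either.
\end{proof}

Define a weighted graph $G_a$ on the vertex set $V$ as follows. Call $(c,b)\in E$ a \emph{non-tree edge} if $c$ is a vertex of $T_a$ but $(c,b)$ is not an edge of $T_a$. For every non-tree edge $(c,b)$ and every $z\in B_a(b,c)$, the graph $G_a$ has an arc
\[
z\to b\qquad\text{of weight}\qquad d(z,c)+w(c,b).
\]

\begin{lemma}
\label{lem:chain}
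Every detour $Q$ from $a$ to $b$ has a \emph{chain}: distinct vertices $a=z_0,z_1,\dots,z_k=b$, in order along $Q$, such that for $1\le i\le k$ the prefix $Q[a,z_i]$ is a detour and $G_a$ has an arc $z_{i-1}\to z_i$ of weight at most $w(Q[z_{i-1},z_i])$. Moreover, the distances $D(a,b)=d_{G_a}(a,b)$ form a detour matrix.
\end{lemma}
\begin{proof}
We use induction on the number of edges of $Q$. If there are none, take $k=0$. Otherwise let $(c,b)$ be the last edge. It is a non-tree edge, since the only edge of $T_a$ entering $b$ lies on $P_{ab}$. Lemma~\ref{lem:branch}B, applied to $Q[a,c]$, gives $z\in B_a(b,c)$ such that $Q[a,z]$ is a detour. The corresponding arc $z\to b$ has weight $d(z,c)+w(c,b)\le w(Q[z,b])$, so we can append $b$ to a chain of $Q[a,z]$.

Summing along a chain gives (D2). For (D1), note that $0$ is safe for $(a,a)$. Applying Lemma~\ref{lem:branch}A to one arc at a time, with $\mu=w(c,b)$, shows that the weight of every $a$-$b$ path in $G_a$ is safe for $(a,b)$.
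\end{proof}

The graph $G_a$ may have too many arcs to write down, so we compress it with another sparse table.

\begin{lemma}
\label{lem:sparse}
Given the distances and $T_a$, in $\Ot(m)$ work and $\Ot(1)$ time we can build a non-negatively weighted graph $\widehat G_a$ with $O(n\log n)$ vertices and $O(m+n\log n)$ arcs that has the same distances as $G_a$ between vertices of $V$.
\end{lemma}
\begin{proof}
Whenever $P_{ac}$ has at least $2^i$ vertices, let the \emph{block} $[c,i]$ consist of its last $2^i$ vertices. The vertices of $\widehat G_a$ are those of $V$ and the blocks, with $[c,0]$ identified with $c$. There are two kinds of arcs.
\begin{enumerate}
\item Each block $[c,i+1]$ splits into two blocks of half its size. From each half $[c',i]$, add an arc to $[c,i+1]$ of weight $d(c',c)$.
\item For each non-tree edge $(c,b)$, the branch $B_a(b,c)$ is the union of two blocks, which may overlap. From each of these blocks $[c',i]$, add an arc to $b$ of weight $d(c',c)+w(c,b)$.
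\end{enumerate}
Each arc is found independently with $O(1)$ ancestor and LCA queries.

Along arcs of the first kind, a vertex $z\in V$ reaches exactly the blocks $[c,i]$ that contain it, and it does so with weight $d(z,c)$. An arc enters $V$ exactly when it is of the second kind. Hence the walks that start in $V$ and stop on their next visit to $V$ realize exactly the arcs of $G_a$, with the same weights.
\end{proof}

\begin{algorithm}[ht]
\caption{DSO construction from two rounds of SSSP.}
\label{alg:main}
\begin{algorithmic}[1]
\State For all $x\in V$ in parallel, run SSSP from $x$ in $G$.
\State Build the trees $T_x$ and $T'_y$, and the graphs $\widehat G_a$.
\State For all $a\in V$ in parallel, run SSSP from $a$ in $\widehat G_a$, and let $D(a,b)$ be the distance to $b$.
\State Build the tables $F_{i,j}$ of Lemma~\ref{lem:oracle}.
\end{algorithmic}
\end{algorithm}

\thmmain*
\begin{proof}
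Run Algorithm~\ref{alg:main}. By Lemmas~\ref{lem:chain} and~\ref{lem:sparse}, $D$ is a detour matrix, so Lemma~\ref{lem:oracle} gives the required oracle. Lines~1 and~3 each make $n$ parallel SSSP calls on graphs with $\Ot(n)$ vertices, $\Ot(m)$ arcs and polynomially bounded non-negative integer weights. W.h.p.\ all these calls succeed, in $\Ot(mn)$ total work and $n^{1/2+o(1)}$ time. Lines~2 and~4 take $\Ot(mn)$ work and $\Ot(1)$ time.
\end{proof}

\section{Faster PRAM DSO}
\label{sec:fast}

To reduce the parallel time, we run only a few Bellman--Ford rounds in each $G_a$ and let the rows and columns of $D$ help each other. This is possible because of a symmetry. If we reverse all edges and all the chosen paths $P_{xy}$, and transpose $D$, then detours, safety and Lemma~\ref{lem:subpath} are preserved, while the trees $T_y$ and $T'_y$ exchange roles. So every statement and operation for rows has a \emph{mirror image} for columns.

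\subsection{Two Operations}
We maintain a matrix $D$ whose entries only decrease. For vertices $b,c$ of $T_a$, let
\[
M_a(b,c)=\min\{D(a,z)+d(z,c): z\in B_a(b,c)\}.
\]
The same minimum over every block $[c,i]$ of Lemma~\ref{lem:sparse} can be computed, in order of $i$, in $\Ot(n)$ work and $\Ot(1)$ time. Any $M_a(b,c)$ is then obtained from two blocks in $O(\log n)$ work. For $S\subseteq V$ we define two operations, where to \emph{lower} an entry to a value means to keep the smaller of the two.

\begin{itemize}
\item $\Relax(S,r)$ does the following $r$ times: for all $a\in S$ and all non-tree edges $(c,b)$ for $T_a$, lower $D(a,b)$ to $M_a(b,c)+w(c,b)$. These are $r$ Bellman--Ford rounds in each $G_a$. They take $\Ot(|S|rm)$ work and $\Ot(r)$ time.
\item $\Merge(S)$ lowers $D(a,b)$ to $M_a(b,c)+D(c,b)$, for all $a,b,c\in S$ with $b,c$ in $T_a$. It takes $\Ot(|S|n+|S|^3)$ work and $\Ot(1)$ time.
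\end{itemize}

Each call performs the operation and then its mirror image. By Lemma~\ref{lem:branch}A, both operations preserve (D1).

We will use the mirror image of $\Merge$ explicitly. Let $B'_b(a,c)$ be the path in $T'_b$ from $c$ to the LCA of $a$ and $c$. The mirrored operation lowers $D(a,b)$ to
\begin{equation}
\label{eq:join}
\min\{D(a,c)+d(c,q)+D(q,b): q\in B'_b(a,c)\}.
\end{equation}
The mirror image of Lemma~\ref{lem:branch}B says that every $c$-$b$ path $R$ sharing no edge with $P_{ab}$ has a vertex $q\in B'_b(a,c)$ such that $R[q,b]$ is a detour.

\subsection{The Work-Time Tradeoff}
Round $h$ down to a power of two, $h=2^K$. Let $L=\lceil\log_2 n\rceil$, and let $\gamma$ be a large constant. Algorithm~\ref{alg:fast} first completes the rows and columns of a sample of $\Ot(n/h)$ vertices, and then moves to denser samples.

\begin{algorithm}[ht]
\caption{A detour matrix in $\Ot(h)$ parallel time, given the distances and the trees.}
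\label{alg:fast}
\begin{algorithmic}[1]
\State Set $H_0=V$. For $1\le i\le K$, put each vertex in $H_i$ independently with probability $\min\{1,\gamma 2^{-i}\ln n\}$.
\State Set $D$ to $0$ on the diagonal and to $\infty$ elsewhere.
\For{$t=1,\dots,L$}
\State $\Relax(H_K,h)$;\quad $\Merge(H_K)$;\quad $\Relax(H_K,h)$.
\EndFor
\For{$i=K-1$ down to $0$}
\State $\Relax(H_i,2^{i+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, fix the following objects before sampling. For all $a,b\in V$ and $0\le t\le L$, let $Q^t_{ab}$ be a lightest detour from $a$ to $b$ among those with fewer than $2^t$ edges, if there is one. Fix a chain and a mirrored chain for it by Lemma~\ref{lem:chain}. A given set of $2^i$ vertices misses $H_i$ with probability at most $n^{-\gamma}$. By a union bound over $\Ot(n^3)$ sets, w.h.p.
\begin{equation}
\label{eq:hit}
\text{for all $i\le K$, any $2^i$ consecutive vertices of any fixed chain include a vertex of $H_i$.}
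\end{equation}
By a Chernoff bound, w.h.p.\ we also have $|H_i|=\Ot(n/2^i)$ for all $i$. We assume both events from now on.

Call the entry $(a,b)$ \emph{$t$-good} if $D(a,b)\le w(Q)$ for every detour $Q$ from $a$ to $b$ with fewer than $2^t$ edges. It suffices to check this for $Q=Q^t_{ab}$. Condition (D2) says that all entries are $L$-good.

Call a vertex $z$ on the chain of a detour $Q$ from $a$ \emph{settled} if $D(a,z)\le w(Q[a,z])$. By the definition of a chain, if $a\in S$ and a chain vertex is settled, then $\Relax(S,r)$ settles the next $r$ chain vertices, or all the remaining ones if there are fewer.

\begin{lemma}
\label{lem:double}
After $t$ iterations of line~4, all entries in the rows and columns of $H_K$ are $t$-good.
\end{lemma}
\begin{proof}
For $t=0$ this holds because the diagonal is zero. Assume it for $t$ and consider the next iteration. By symmetry it suffices to take $a\in H_K$ and $Q=Q^{t+1}_{ab}$, and to show that $b$ becomes settled.

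Call a chain vertex $z$ \emph{late} if $Q[a,z]$ has at least $2^t$ edges. The other chain vertices, including $a$, are already settled because row $a$ is $t$-good. If there are fewer than $h$ late vertices, then $b$ is settled after the first $\Relax$. Otherwise, let $s$ and $s'$ be the first and last late vertices in $H_K$. By~\eqref{eq:hit}, $s$ is among the first $h$ late vertices and $s'$ is among the last $h$. So the first $\Relax$ settles $s$.

Since $Q[a,s']$ is a detour, $Q[s,s']$ shares no edge with $P_{as'}$. By the mirror image of Lemma~\ref{lem:branch}B, it has a vertex $q\in B'_{s'}(a,s)$ such that $Q[q,s']$ is a detour. This detour has fewer than $2^t$ edges because $s$ is late. Column $s'$ is $t$-good, so $D(q,s')\le w(Q[q,s'])$. By~\eqref{eq:join}, after $\Merge$ we have
\[
D(a,s')\le w(Q[a,s])+d(s,q)+w(Q[q,s'])\le w(Q[a,s']).
\]
Thus $s'$ is settled, and $b$ is settled after the second $\Relax$.
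\end{proof}

\thmfast*
\begin{proof}
Compute the distances with the APSP subroutine, build the trees, and run Algorithm~\ref{alg:fast}. The initial matrix satisfies (D1), and hence so does the final one.

For (D2), we show by downward induction on $i$ that the rows and columns of $H_i$ become $L$-good. Lemma~\ref{lem:double} gives the case $i=K$. For $i<K$, take $a\in H_i$ and $Q=Q^L_{ab}$. By~\eqref{eq:hit}, the chain of $Q$ has a vertex $z\in H_{i+1}\cup\{a\}$ that is followed by fewer than $2^{i+1}$ chain vertices. This vertex is settled: either $z=a$, or $Q[a,z]$ is a detour and column $z$ is already $L$-good. So $b$ is settled after $\Relax(H_i,2^{i+1})$. Columns are symmetric. Since $H_0=V$, the final $D$ is a detour matrix, and Lemma~\ref{lem:oracle} turns it into the oracle.

There are $O(\log n)$ calls to the two operations. Each call $\Relax(S,r)$ has $|S|r=\Ot(n)$ and $r\le h$, so it takes $\Ot(mn)$ work and $\Ot(h)$ time. Each call to $\Merge$ takes $\Ot(n^2+(n/h)^3)$ work and $\Ot(1)$ time. APSP, the trees and the tables also fit within the stated bounds.
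\end{proof}

Theorem~\ref{thm:fast} extends to non-negative real weights. In place of the rescaling in Section~\ref{sec:prelim}, give each edge the pair $(w(e),1)$ and order pairs lexicographically. This is enough because the construction, including the APSP algorithm of~\cite{KS21}, only adds, subtracts and compares weights.

\section{Conclusion and Open Problems}
Beyond the shortest paths of $G$, one number per pair of vertices determines all distances under a single edge failure, and one SSSP computation per vertex finds suitable numbers. Two questions remain.
\begin{itemize}
\item Lifshitz~\cite{Lif27} very recently solved APSP deterministically in $\Ot(mn)$ work and $\Ot(1)$ time. Can a detour matrix be computed within these bounds? The result does not apply directly, because our $n$ sources lie in $n$ different graphs $\widehat G_a$.
\item Our tables take $O(n^2\log^2 n)$ words, while $O(n^2)$ words are known to suffice for a DSO with constant query time~\cite{DZ17}. Is there an equally simple construction of that size?
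\end{itemize}

\end{document}
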